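# Universality of Ergodic Generative Flows by Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

The master universality theorem of Brunswic et al. (2025) states that a fixed ergodic policy can connect any two absolutely continuous distributions with arbitrarily small flow-matching error. Existing proofs go through the mean ergodic theorem or a duality argument. We prove the full theorem from monotone convergence. The outflow comes from the classical filling scheme, in which each state keeps the mass that the target asks for and passes on the rest. The set where this outflow diverges is invariant, hence null or conull. In the first case the terminal error can be made small, and in the second case the initial error can. The two errors are always equal, so the theorem follows.

## 1. Introduction

A generative flow moves mass from an initial distribution to a terminal one. A policy decides where the mass goes, and an outflow decides how much of it leaves each state. Ergodic Generative Flows (EGFs), introduced by Brunswic et al. (2025), use policies made of a few simple transformations. Their expressivity rests on one result, the master universality theorem (Theorem 3.4 there, with general form Theorem B.1): when the policy is ergodic, adjusting the outflow alone brings the flow-matching error as close to zero as desired.

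The original proof builds the outflow as a Cesàro-weighted Neumann series and controls it with von Neumann's mean ergodic theorem. The shortest alternative we know is the classical orthogonality argument, used for generative flows by Brunswic (2026).

At the full strength of the theorem, both routes have four costs. First, they need an existence theorem from Hilbert space theory, together with the fact that the policy acts boundedly on $L^2$. Second, ergodicity is a hypothesis on invariant sets, and it has to be converted into a statement on invariant functions. Third, the given densities are only integrable, so they must be approximated. Lastly, the outflow obtained is signed and must be made non-negative.

We replace the linear construction by a monotone one, which removes all four steps.

**Main contributions:**

1. We prove the master universality theorem, with unbounded densities and with its converse, using only Radon–Nikodym densities and monotone convergence. The whole proof is Appendix A.
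2. We show that the same estimates give the exact infimum of the error when the policy is not ergodic.

## 2. Preliminaries: Flows and Their Errors

Let $(\mathcal S,\lambda)$ be a finite measure space. Let $\pi$ be a Markov kernel on $\mathcal S$, the *policy*, with a finite invariant measure $m=m\pi$ equivalent to $\lambda$. Brunswic et al. (2025) write $\pi^*_\to$ and $\widehat\lambda$ for $\pi$ and $m$. Relations between functions are understood almost everywhere, and $a\wedge b=\min(a,b)$.

A measurable set $A$ is *invariant* if $\pi(\cdot\to A)=\mathbf 1_A$. The policy is *ergodic* if every invariant set is null or conull.

Fix probability distributions $F_{\rm init},F_{\rm term}\ll\lambda$. An *outflow* is a finite non-negative measure $F\ll\lambda$, and its *defect* is

$$D(F)=F_{\rm init}+F\pi-F_{\rm term}-F .$$

The initial and terminal errors are $\delta F_{\rm init}=D(F)^-$ and $\delta F_{\rm term}=D(F)^+$. The defect has total mass zero, so

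$$\mathcal E(F):=\delta F_{\rm init}(\mathcal S)+\delta F_{\rm term}(\mathcal S)=2\,\delta F_{\rm init}(\mathcal S)=2\,\delta F_{\rm term}(\mathcal S).\tag{1}$$

A Markov kernel does not increase the total variation norm, so

$$|\mathcal E(f\lambda)-\mathcal E(g\lambda)|\le 2\|f-g\|_{L^1(\lambda)} .\tag{2}$$

If $m(N)=0$, invariance gives $\pi(\cdot\to N)=0$. Hence, for $v\in L^1(m)$, the measure $(vm)\pi$ has a density $Pv$ with respect to $m$. The map $P$ is linear, preserves order and integrals, and satisfies $P1=1$. It also preserves increasing limits in $L^1(m)$, since $\int(Pv-Pv_n)\,dm=\int(v-v_n)\,dm$.

Let $h$ be the $m$-density of $F_{\rm init}-F_{\rm term}$. The defect of the outflow $vm$ then has $m$-density

$$r(v)=h+Pv-v .$$

## 3. Universality From Filling

**Definition 3.1 (Filling scheme).** The filling outflows are given by

$$u_0=0,\qquad u_{n+1}=(h+Pu_n)^+ .$$

Thus each state adds its initial mass to its inflow, keeps up to its terminal mass, and sends out whatever is left. Two features make this recursion suited to universality.

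**Monotonicity** supplies a limit. The $u_n$ increase to some $u:\mathcal S\to[0,\infty]$, and ergodicity applies directly to the set $\{u=\infty\}$.

**Conservation of mass** makes it unnecessary to know whether $u$ is finite. The outflow $u_n$ leaves a deficit only where $u_n=0$. The outflow $u\wedge k$ leaves a surplus only where $u>k$. By (1), it is enough that one of these two regions shrinks to a null set.

### 3.1 Master Universality Theorem

The following is Theorem B.1 of Brunswic et al. (2025), with the same hypotheses and conclusions. It is proved in Appendix A.

**Theorem 3.2.** *Let $(\mathcal S,\lambda)$ be a finite measure space, and let $\pi$ be a Markov kernel with a finite invariant measure equivalent to $\lambda$.*

1. *If $\pi$ is ergodic, then for all probability distributions $F_{\rm init},F_{\rm term}\ll\lambda$ and all $\varepsilon>0$, some bounded $f\ge0$ satisfies $\mathcal E(f\lambda)<\varepsilon$.*
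2. *If $\pi$ is not ergodic, then for some such pair of distributions every outflow $F$ satisfies $\mathcal E(F)\ge2$.*

A family of flows is *universal* if, for any two probability distributions with bounded $\lambda$-densities, it contains flows between them with arbitrarily small error. The version for parameterized families, Theorem 3.4 of the same paper, follows at once.

**Corollary 3.3.** *Let $\pi$ be as in Theorem 3.2 and ergodic. A family is universal if it contains $(\pi,f)$ for a set of $f$ that is dense in the non-negative cone of $L^2(\lambda)$.*

*Proof.* The bounded $f$ of Theorem 3.2 lies in that cone. The family approximates it in $L^2(\lambda)$, hence in $L^1(\lambda)$, and (2) applies. ∎

### 3.2 Non-Ergodic Policies

Without ergodicity, the set where the filling diverges is the worst obstruction to flow matching. The next result is proved in Appendix B and is not used for Theorem 3.2.

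**Theorem 3.4.** *In the setting of Section 2,*

$$\inf_F\mathcal E(F)=2\max_{B\text{ invariant}}\big(F_{\rm init}(B)-F_{\rm term}(B)\big),$$

*and the maximum is attained at $B=\{u=\infty\}$.*

## 4. Related Work

Theorem 3.2 is due to Brunswic et al. (2025). We keep their argument for the converse and their final truncation of the outflow. What we replace is the construction of an outflow with small error, which is the substance of the theorem.

The closest later work is Brunswic (2026). Its Theorem 8 gives $L^p$-universality under summable mixing. Its Appendix A.5.7 obtains weak universality for a particular chain without that assumption: a vector orthogonal to the range of $I-P$ is fixed by the adjoint and is therefore constant. This is the density step in the textbook proof of the mean ergodic theorem, and it extends to a proof of Theorem 3.2. The table lists what each route needs for the full statement.

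| Ingredient | Cesàro series | Orthogonality | Filling |
|---|---|---|---|
| Functional-analytic input | mean ergodic theorem | projection theorem | none |
| Boundedness of $P$ on $L^2$ | yes | yes | no |
| Invariant functions are constant | yes | yes | no |
| Approximation of $F_{\rm init},F_{\rm term}$ | yes | yes | no |
| Making a signed outflow non-negative | yes | yes | no |

One can also run the orthogonality argument in $L^1$. This saves the second and fourth rows, but it requires the Hahn–Banach theorem and the duality $(L^1)^*=L^\infty$.

The tools we use are classical. The filling scheme goes back to Chacon and Ornstein (1960). Rost (1971) used it to stop a Markov chain at a prescribed law; see the survey of Obłój (2004). Neveu (1979) and Derriennic (2010) derive pointwise ergodic theorems from it. For a measure-preserving map, the recursion and the zero–one law for $\{u=\infty\}$ appear in the construction of stationary queues by Loynes (1962). The first inequality in (4) below is the one behind Garsia's (1965) proof of Hopf's maximal lemma. On graphs, $u$ is the odometer of the divisible sandpile (Levine and Peres, 2010).

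Our contribution is to assemble these tools into a direct proof of universality. The two bounds in (4) let each side of the zero–one law finish the argument, so no theorem about the filling scheme has to be invoked. The value of the infimum in Theorem 3.4 can also be deduced from the mean ergodic theorem, so there too we claim only the short derivation.

## 5. Limitations and Future Work

First, the proof gives no rate, as is also the case for the original one. By (5), a rate would follow from estimates on $F_{\rm term}(u_n=0)$ or $F_{\rm init}(u>k)$. It would be useful to have these for the affine and isometric policies of EGFs.

Second, the recursion uses the density of the target. It proves that good outflows exist, but it is not a training method for a target known only through samples.

## 6. Conclusion

The universality of an ergodic policy follows from one monotone recursion and two pointwise bounds. Ergodicity is used once, in the form in which it is defined, on the set where the recursion diverges.

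## Appendix A. Proof of the Master Universality Theorem

*Sufficiency.* Let $u_0=0$ and $u_{n+1}=(h+Pu_n)^+$. These functions are integrable. Since $u_1\ge u_0$ and $P$ preserves order, they increase to a limit $u\le\infty$. For every integer $k\ge1$ we have $h+P(u_n\wedge k)\le u_{n+1}\le u$. Letting $n\to\infty$ gives

$$h+P(u\wedge k)\le u .\tag{3}$$

**The set $A=\{u=\infty\}$ is invariant.** Since $k\mathbf 1_A\le u\wedge k$, inequality (3) gives $kP\mathbf 1_A\le u-h$ for all $k$. So $P\mathbf 1_A=0$ outside $A$, that is, $\int_A\pi(x\to A^c)\,dm(x)=0$. Hence $\pi(\cdot\to A)\ge\mathbf 1_A$. Both sides have $m$-integral $m(A)$, so they are equal.

**The defects satisfy**

$$r(u_n)^-\le h^-\,\mathbf 1_{\{u_n=0\}},\qquad r(u\wedge k)^+\le h^+\,\mathbf 1_{\{u>k\}} .\tag{4}$$

- Where $u_n>0$, also $u_{n+1}>0$, so $r(u_n)=u_{n+1}-u_n\ge0$. Where $u_n=0$, we have $r(u_n)=h+Pu_n\ge h$.
- Where $u\le k$, inequality (3) says that $r(u\wedge k)\le0$. Where $u>k$, we have $r(u\wedge k)\le h$, because $P(u\wedge k)\le kP1=k$.

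**The error can be made small.** Integrating (4) and using (1), with $h^-m\le F_{\rm term}$ and $h^+m\le F_{\rm init}$, we obtain

$$\mathcal E(u_nm)\le 2F_{\rm term}(u_n=0),\qquad \mathcal E\big((u\wedge k)m\big)\le 2F_{\rm init}(u>k).\tag{5}$$

By ergodicity, $A$ is conull or null. If it is conull, the first bound tends to $0$ as $n\to\infty$. If it is null, the second tends to $0$ as $k\to\infty$. Either way, some outflow $g\lambda$ has error less than $\varepsilon$. By (2), so does $f\lambda$ for the bounded function $f=g\wedge M$ with $M$ large.

*Necessity.* Let $B$ be invariant and neither null nor conull. Take for $F_{\rm init}$ and $F_{\rm term}$ the normalized restrictions of $\lambda$ to $B$ and $B^c$. Every outflow satisfies $F\pi(B)=F(B)$. Thus $D(F)(B)=1$, and (1) gives $\mathcal E(F)\ge2$. ∎

## Appendix B. Proof of the Formula for Non-Ergodic Policies

For every invariant set $B$ and every outflow $F$,

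$$F_{\rm init}(B)-F_{\rm term}(B)=D(F)(B)\le\tfrac12\mathcal E(F).\tag{6}$$

It remains to approach equality for $A=\{u=\infty\}$. Neither the invariance of $A$ nor the bounds (4) used ergodicity. Set

$$v_n=u_n\mathbf 1_A+(u\wedge n)\mathbf 1_{A^c}.$$

The policy carries no mass between $A$ and $A^c$, so $r(v_n)$ equals $r(u_n)$ on $A$ and $r(u\wedge n)$ on $A^c$. By (1), (4) and the equality in (6),

$$
\begin{aligned}
\tfrac12\mathcal E(v_nm)&=\int_A r(v_n)\,dm+\int_A r(v_n)^-\,dm+\int_{A^c}r(v_n)^+\,dm\\
&\le F_{\rm init}(A)-F_{\rm term}(A)+F_{\rm term}\big(A\cap\{u_n=0\}\big)+F_{\rm init}(n<u<\infty).
\end{aligned}
$$

The last two terms tend to $0$ as $n\to\infty$, which proves Theorem 3.4. ∎
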